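# A Duality-Free Proof That the Theta Body Is a Polytope Exactly for Perfect Graphs

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász, and Schrijver showed that their relaxation TH(G) of the vertex packing polytope is a polytope precisely when the graph G is perfect, and that each of its facets comes from a non-negativity or clique constraint. We derive both statements directly from the original definition of TH(G), without the min-max theorem for the ϑ function, the antiblocking theorem, or eigenvalues. The main step is a single orthogonal projection.

## 1. Vertex Packing and the Theta Body

All graphs in this note are finite and simple. We fix a graph $G=(V,E)$ with $n\geqslant 1$ nodes and write $\bar G$ for its complement and $N(i)$ for the set of neighbors of a node $i$. For $U\subseteq V$, the incidence vector of $U$ is $\chi^U$, and $x(U):=\sum_{i\in U}x_i$. A *clique* is a set of pairwise adjacent nodes.

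The vectors $\chi^S$ with $S$ independent are the vertices of the *vertex packing polytope* $\mathrm{VP}(G)$. Each of them satisfies

$$x_i\geqslant 0\qquad\text{for every node } i, \tag{1.1}$$

$$x(K)\leqslant 1\qquad\text{for every clique } K. \tag{1.2}$$

These constraints define the *fractional vertex packing polytope* $\mathrm{FVP}(G)$. Recall that $G$ is *perfect* if every induced subgraph can be colored with as many colors as its largest clique has nodes. The following result comes from the work of Fulkerson [6], Lovász [10], and Chvátal [3].

**(1.3) Theorem.** *$G$ is perfect if and only if $\mathrm{VP}(G)=\mathrm{FVP}(G)$.*

Grötschel, Lovász, and Schrijver [7] placed a third set between these two polytopes, using a weighted form of the ϑ function of Lovász [11]. An *orthonormal representation* of $\bar G$ is a family of unit vectors $(u_i: i\in V)$ with $u_i^Tu_j=0$ for all $ij\in E$. For $x\in\mathbb R^V_+$ put

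$$\vartheta(\bar G;x):=\min\ \max_{i\in V}\frac{x_i}{(c^Tu_i)^2},$$

minimizing over all such families and all unit vectors $c$. Here $0/0=0$, and $t/0=+\infty$ for $t>0$. The *theta body* is

$$\mathrm{TH}(G):=\{x\in\mathbb R^V_+:\vartheta(\bar G;x)\leqslant 1\}.$$

In other words, $x\in\mathrm{TH}(G)$ means that, for some unit vector $c$ and some orthonormal representation $(u_i)$ of $\bar G$,

$$0\leqslant x_i\leqslant (c^Tu_i)^2\qquad\text{for all } i\in V. \tag{1.4}$$

The main theorem of [7] says that *$\mathrm{TH}(G)$ is a polytope if and only if $G$ is perfect*. Its proof has three stages. First, a semidefinite min-max theorem for ϑ shows that $\mathrm{TH}(G)$ and $\mathrm{TH}(\bar G)$ are antiblockers of each other. Second, an eigenvector argument, applied to a representation of the normal vector of a facet, shows that every facet is given by (1.1) or (1.2). Third, these two facts are applied to both $G$ and $\bar G$, which reduces the claim to Theorem (1.3). The later accounts by Grötschel, Lovász, and Schrijver [8, Section 9.3], Knuth [9], and Schrijver [14, Chapter 67] also rely on the antiblocking theorem. So does the general facet theorem of de Carli Silva and Tunçel [2].

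In this note we dispense with the first stage and replace the second. We represent the *points* of a facet rather than its normal vector, and for this the definition suffices (Section 2). At an optimal point, the vector of a node of positive weight cannot be improved while the other vectors stay fixed. This yields a linear equation that holds on the whole facet and involves only that node and its neighbors. A facet has just one equation up to scaling, so its support is a clique. I have not found this argument in the literature.

It then remains to see that $\mathrm{TH}(G)$ contains no fractional vertex of $\mathrm{FVP}(G)$. This fact is known. Ramanathan, Tuziemski, Horodecki, and Horodecki [13] trace it to work including that of Shepherd [15] and Fujie and Tamura [4], and Baptista, Coutinho, Godsil, and Schmidt [1, Lemma 20] present the argument by quadratic inequalities. Our short proof uses the same idea that Sujan and Kunjwal [16] use for operators. Both steps are carried out in Section 3. In Section 4 we prove Theorem (1.3) along classical lines, so that the entire proof rests only on linear algebra and the basic facts about vertices and facets of polytopes.

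The polynomial-time algorithm for $h$-perfect graphs in [7] is a separate application of $\mathrm{TH}(G)$. It does not use the characterization proved here, and we do not treat it.

## 2. Models of Points

A *model* of $x\in\mathbb R^V$ consists of a unit vector $c$ and vectors $p_i$ $(i\in V)$, in a Euclidean space of any finite dimension, such that

$$c^Tp_i=p_i^Tp_i=x_i\quad(i\in V),\qquad p_i^Tp_j=0\quad(ij\in E). \tag{2.1}$$

The next lemma is the vector form of the matrix description of $\mathrm{TH}(G)$ by Lovász and Schrijver [12]. Its proof only rescales the vectors and pads them with new coordinates, as in Knuth [9, Section 14].

**(2.2) Lemma.** *A vector belongs to $\mathrm{TH}(G)$ if and only if it has a model.*

*Proof.* In either direction, enlarge the space by orthonormal vectors $e_i$ $(i\in V)$ orthogonal to the given vectors.

Given a model of $x$, put $u_i:=p_i/\|p_i\|$ if $p_i\neq0$, and $u_i:=e_i$ otherwise. This is an orthonormal representation of $\bar G$ with $(c^Tu_i)^2=x_i$.

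Given (1.4), write $x_i=t_i(c^Tu_i)^2$ with $0\leqslant t_i\leqslant 1$. Then (2.1) holds for

$$p_i:=(c^Tu_i)\Big(t_iu_i+\sqrt{t_i-t_i^2}\;e_i\Big).\qquad\blacksquare$$

We need two observations. First, let $(c^k,p^k_i)$ be a model of $x^k$ for $k=1,\dots,m$, and let $\lambda_1,\dots,\lambda_m$ be positive numbers with sum 1. Then the concatenated vectors

$$c:=\big(\sqrt{\lambda_1}\,c^1,\dots,\sqrt{\lambda_m}\,c^m\big),\qquad p_i:=\big(\sqrt{\lambda_1}\,p_i^1,\dots,\sqrt{\lambda_m}\,p_i^m\big) \tag{2.3}$$

form a model of $\sum_k\lambda_kx^k$. Second, for any model of $x$ and any clique $K$, expanding the square gives

$$\Big\|c-\sum_{i\in K}p_i\Big\|^2=1-x(K). \tag{2.4}$$

**(2.5) Lemma.** *$\mathrm{TH}(G)$ is convex, and $\mathrm{VP}(G)\subseteq\mathrm{TH}(G)\subseteq\mathrm{FVP}(G)$.*

*Proof.* Convexity follows from (2.3). If $S$ is independent, then $\chi^S$ has the one-dimensional model $c=1$, $p_i=\chi^S_i$. This gives the first inclusion, and (2.4) gives the second. ∎

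In particular, $\mathrm{TH}(G)$ contains $0$ and all the vectors $\chi^{\{i\}}$, so it has dimension $n$.

## 3. Facets and Vertices

The following lemma is the main step.

**(3.1) Lemma.** *Let $w^Tx\leqslant\beta$ be valid for $\mathrm{TH}(G)$, and suppose that $F:=\{x\in\mathrm{TH}(G):w^Tx=\beta\}$ is non-empty. If $w_i>0$, then there are real numbers $a_j$ $(j\in N(i))$ such that*

$$x_i+\sum_{j\in N(i)}a_jx_j=1\qquad\text{for all }x\in F. \tag{3.2}$$

*Proof.* Choose $x^1,\dots,x^m\in F$ whose affine hull contains $F$. Combine models of these points by (2.3), with all $\lambda_k=1/m$, into a model of their barycenter $y\in F$. Let $L$ be the span of the vectors $p_j$ with $j\in N(i)$. Projecting $c$ onto $L$, write

$$c=q+\sum_{j\in N(i)}a_jp_j,\qquad q\perp L.$$

We claim that $q=p_i$. Since $q\perp L$ and $c^Tq=q^Tq$, replacing $p_i$ by $q$ gives another model. Its point agrees with $y$ except that coordinate $i$ is $\|q\|^2$. As $y$ maximizes $w^Tx$ over $\mathrm{TH}(G)$ and $w_i>0$, we have $\|q\|^2\leqslant y_i$. Also $p_i\perp L$, so $q^Tp_i=c^Tp_i=y_i$. Therefore

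$$\|q-p_i\|^2=\|q\|^2-y_i\leqslant0,$$

which proves the claim.

Thus $c=p_i+\sum_{j\in N(i)}a_jp_j$. The $k$th block of this equation reads $c^k=p_i^k+\sum_{j\in N(i)}a_jp_j^k$, and taking the inner product with $c^k$ gives (3.2) for $x=x^k$. Hence the equation holds on the affine hull of $x^1,\dots,x^m$, and so on $F$. ∎

As in [7], a valid inequality *determines a facet* of $\mathrm{TH}(G)$ if the set $F$ above has dimension $n-1$. This makes sense whether or not $\mathrm{TH}(G)$ is a polytope. We now obtain Theorem (3.7) of [7].

**(3.3) Theorem.** *Up to a positive factor, every inequality that determines a facet of $\mathrm{TH}(G)$ occurs in (1.1) or (1.2).*

*Proof.* Let $w^Tx\leqslant\beta$ determine the facet $F$. Then $w\neq0$. Since the affine hull of $F$ is a hyperplane, any two non-trivial linear equations that hold on $F$ are proportional.

Suppose that some $w_i$ is negative. Replacing $p_i$ by $0$ in a model changes $x_i$ to $0$, and this would increase $w^Tx$ if $x_i>0$. So $x_i=0$ on $F$, and the inequality is a positive multiple of $-x_i\leqslant0$.

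Suppose now that $w\geqslant0$, and let $K:=\{i:w_i>0\}$. For each $i\in K$, the equation $w^Tx=\beta$ must be $w_i$ times equation (3.2). Hence $w_i=\beta$ and $K\subseteq\{i\}\cup N(i)$. So $K$ is a clique, and the inequality is $\beta\,x(K)\leqslant\beta$ with $\beta>0$. ∎

**(3.4) Lemma.** *If a vertex $x$ of $\mathrm{FVP}(G)$ lies in $\mathrm{TH}(G)$, then it is the incidence vector of an independent set.*

*Proof.* Take a model of $x$ and put $d_i:=p_i-x_ic$. By (2.1) and (2.4),

$$d_i=0\ \text{ whenever } x_i=0,\qquad \sum_{i\in K}d_i=0\ \text{ for each clique } K \text{ with } x(K)=1.$$

These are the homogeneous forms of the constraints that are tight at $x$. Because $x$ is a vertex, they have only the zero solution in real numbers. Applying this to each coordinate of the vectors $d_i$ shows that all $d_i$ vanish. Thus $x_i=\|p_i\|^2=\|x_ic\|^2=x_i^2$ for all $i$. So $x$ is a 0–1 vector, and its support is independent by (1.2). ∎

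We arrive at the main theorem, which comprises Corollaries (3.10)–(3.12) of [7].

**(3.5) Theorem.** *For every graph $G$ the following are equivalent:*

(a) *$G$ is perfect;*

(b) $\mathrm{TH}(G)=\mathrm{VP}(G)$;

(c) $\mathrm{TH}(G)=\mathrm{FVP}(G)$;

(d) *$\mathrm{TH}(G)$ is a polytope.*

*Proof.* Theorem (1.3) and Lemma (2.5) show that (a) implies (b) and (c). Each of these implies (d).

Assume (d). A full-dimensional polytope is cut out by its facet inequalities, so Theorem (3.3) gives $\mathrm{FVP}(G)\subseteq\mathrm{TH}(G)$. By Lemma (3.4), every vertex of $\mathrm{FVP}(G)$ then lies in $\mathrm{VP}(G)$. Hence $\mathrm{FVP}(G)=\mathrm{VP}(G)$, and (a) follows from Theorem (1.3). ∎

We add two remarks, neither of which is needed for the proof.

First, Lemma (3.1) also gives information about faces other than facets. If $S$ is an independent set on which $w$ is positive, then the equations (3.2) for $i\in S$ have an identity matrix in the columns indexed by $S$. Hence $\dim F\leqslant n-|S|$.

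Second, the theta body is defined differently in [8, 9], namely as what is here $\mathrm{AB}(\mathrm{TH}(\bar G))$, where

$$\mathrm{AB}(P):=\{x\geqslant0:y^Tx\leqslant1\text{ for all }y\in P\}.$$

Theorem (3.5) transfers to that set without our having to know that the two definitions agree. On full-dimensional compact convex subsets of $\mathbb R^V_+$ that are closed downward, AB is an involution and takes polytopes to polytopes (see Fulkerson [5] and [7, Section 1]). It exchanges $\mathrm{VP}(\bar G)$ with $\mathrm{FVP}(G)$, and $\mathrm{FVP}(\bar G)$ with $\mathrm{VP}(G)$. By Theorem (1.3), $G$ is therefore perfect exactly when $\bar G$ is. It remains to apply Theorem (3.5) to $\bar G$ and take antiblockers.

## 4. Perfect Graphs and FVP(G)

It remains to prove Theorem (1.3). No novelty is claimed in this section. The following lemma is the replication argument of Lovász [10], written in terms of weights.

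**(4.1) Lemma.** *Let $G$ be perfect, and let $w\in\mathbb Z^V_+$ and $k\in\mathbb Z_+$ satisfy $w(K)\leqslant k$ for every clique $K$. Then $w$ is a sum of $k$ incidence vectors of (possibly empty) independent sets.*

*Proof.* We use induction on $w(V)$, for all $k$ at once. If $w$ is a 0–1 vector, then its support can be colored with $k$ colors, since $G$ is perfect.

Otherwise choose $i$ with $w_i\geqslant2$. By induction, $w-\chi^{\{i\}}=\chi^{S_1}+\dots+\chi^{S_k}$ for some independent sets $S_1,\dots,S_k$. One of them, say $S_1$, contains $i$. Put

$$w':=w-\chi^{S_1}=\chi^{\{i\}}+\chi^{S_2}+\dots+\chi^{S_k}.$$

Every clique $K$ satisfies $w'(K)\leqslant k-1$: use the first expression if $i\in K$, and the second if $i\notin K$. By induction, $w'$ is a sum of $k-1$ incidence vectors of independent sets. Adding $\chi^{S_1}$ finishes the proof. ∎

*Proof of Theorem (1.3).* (I) Let $G$ be perfect and let $x$ be a vertex of $\mathrm{FVP}(G)$. Since $x$ is rational, $kx$ is integral for some positive integer $k$. Lemma (4.1) with $w=kx$ shows that $x\in\mathrm{VP}(G)$. Hence the two polytopes coincide.

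(II) Let $\mathrm{VP}(G)=\mathrm{FVP}(G)$. For $U\subseteq V$, let $\omega$ be the largest size of a clique in $U$. We show by induction on $|U|$ that $U$ can be colored with $\omega$ colors. The case $U=\emptyset$ is trivial.

Otherwise $x:=\chi^U/\omega$ lies in $\mathrm{FVP}(G)$, so it is a convex combination of incidence vectors of independent sets. Let $\chi^S$ occur in it with a positive coefficient. Every constraint (1.1) or (1.2) that is tight at $x$ is tight at $\chi^S$. Thus $S\subseteq U$, and $S$ meets every clique of size $\omega$ in $U$. By induction, $\omega-1$ colors suffice for $U\setminus S$, and we give $S$ the remaining color. ∎

## References

1. P. Baptista, G. Coutinho, C. Godsil, and S. Schmidt, Compact graphs and quantum automorphisms, preprint, arXiv:2606.13928, 2026.
2. M. K. de Carli Silva and L. Tunçel, An axiomatic duality framework for the theta body and related convex corners, arXiv:1412.2103, 2014.
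3. V. Chvátal, On certain polytopes associated with graphs, *J. Combin. Theory Ser. B* **18** (1975), 138–154.
4. T. Fujie and A. Tamura, On Grötschel–Lovász–Schrijver's relaxation of stable set polytopes, *J. Oper. Res. Soc. Japan* **45** (2002), 285–292.
5. D. R. Fulkerson, Blocking and anti-blocking pairs of polyhedra, *Math. Programming* **1** (1971), 168–194.
6. D. R. Fulkerson, On the perfect graph theorem, *in* "Mathematical Programming" (T. C. Hu and S. M. Robinson, Eds.), pp. 69–77, Academic Press, New York, 1973.
7. M. Grötschel, L. Lovász, and A. Schrijver, Relaxations of vertex packing, *J. Combin. Theory Ser. B* **40** (1986), 330–343.
8. M. Grötschel, L. Lovász, and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer, Berlin, 1988.
9. D. E. Knuth, The sandwich theorem, *Electron. J. Combin.* **1** (1994), A1.
10. L. Lovász, Normal hypergraphs and the perfect graph conjecture, *Discrete Math.* **2** (1972), 253–267.
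11. L. Lovász, On the Shannon capacity of a graph, *IEEE Trans. Inform. Theory* **25** (1979), 1–7.
12. L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM J. Optim.* **1** (1991), 166–190.
13. R. Ramanathan, J. Tuziemski, M. Horodecki, and P. Horodecki, No quantum realization of extremal no-signaling boxes, arXiv:1410.0947, 2014.
14. A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.
15. F. B. Shepherd, The theta body and imperfection, *in* "Perfect Graphs" (J. L. Ramírez Alfonsín and B. A. Reed, Eds.), Wiley, Chichester, 2001.
16. Sujan V. K and R. Kunjwal, No-go theorem for quantum realization of extremal correlations, preprint, arXiv:2509.14879, 2025.
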